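# AN EXACT ORACLE INEQUALITY FOR DRIFT ESTIMATION ON UNBOUNDED SETS, WITHOUT STABILITY OR MIXING CONDITIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We estimate the drift of a stationary scalar diffusion on an arbitrary Borel set from discrete observations, when the diffusion coefficient is unknown and possibly unbounded. The oracle inequality of Comte and Genon-Catalot for this problem requires geometric mixing and six moments, and covers only projection spaces with a well conditioned Gram matrix. We construct an estimator that competes with arbitrary finite dimensional spaces, under a second moment and with no mixing rate. The constant in front of the bias is one, and the variance term is the least squares trace with a constant arbitrarily close to one. For a sampling step $\Delta$, the discretization term is $o(\Delta)$, and $O(\Delta^2)$ for smooth drifts. Dependence and tails enter through one explicit residual term, whose order is shown to be optimal for hyperbolic diffusions.

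*Key words and phrases.* Discrete sampling. Exact oracle inequality. Local time. Nonparametric drift estimation. Projection estimator.

## 1. INTRODUCTION

Adaptive estimation of the drift of a diffusion on a compact interval is well understood (see Hoffmann, 1999, Kutoyants, 2004, Comte *et al.*, 2007). On an unbounded set, the invariant density is not bounded from below, and the known bounds for projection estimators are much weaker. We show that most of this loss can be avoided.

We observe $(X_{i\Delta})_{0\le i\le n}$, where $X$ is a stationary solution of

$$dX_t=b(X_t)dt+\sigma(X_t)dW_t \tag{1}$$

with invariant density $\pi$ and unknown coefficients $b,\sigma$. We set $T=n\Delta$ and estimate $b_A=b\mathbf 1_A$ for a Borel set $A$, in the norm $\|\cdot\|_\pi$ of $\mathbb L^2(\pi)$.

Comte and Genon-Catalot (2018) regress the rescaled increments on nested spaces $S_m\subset\mathbb L^2(A,dx)$ of dimension $m$. Let $\Psi_m$ be the Gram matrix in $\mathbb L^2(\pi)$ of an $\mathbb L^2(dx)$-orthonormal basis of $S_m$. They assume geometric $\beta$-mixing, a bounded density $\pi$ with six moments, and a sup-norm condition on the basis. Their Theorem 3.1 bounds the risk of a penalized estimator by a constant times

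$$\inf_{m\in\mathcal M_T}\Big\{\inf_{f\in S_m}\|b_A-f\|_\pi^2+\frac{m\|\Psi_m^{-1}\|_{\rm op}}{T}\Big\}+\Delta+\frac{\log^2T}{T}. \tag{2}$$

Here $\mathcal M_T$ is defined by the stability condition $m(\|\Psi_m^{-1}\|^2_{\rm op}\vee1)\le cT/\log^2T$. This is a severe restriction: with the Hermite basis and Gaussian tails, it forces $m=O(\log T)$.

Stability conditions remain in the journal version of that paper and in later work such as Comte and Marie (2025). Ella-Mintsa (2026), who estimates $\sigma^2$, verifies one when $\pi$ has polynomial tails. Löcherbach *et al.* (2011) relax the mixing assumption for a continuously observed path and a fixed interval, and Spokoiny (2000) needs no ergodicity for pointwise estimation. Sharp constants were obtained by Dalalyan (2005), for continuous observation and the weight $\pi^2$, and by Galtchouk and Pergamenshchikov (2011, 2022), on a compact interval under geometric ergodicity. To our knowledge, no oracle inequality with leading constant one is available for the $\mathbb L^2(\pi)$-risk on an unbounded set.

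Theorem 3.1 below gives such an inequality for a new estimator. It improves on (2) in four ways.

- The spaces are arbitrary. There is no stability, nesting or boundedness condition.
- The term $m\|\Psi_m^{-1}\|_{\rm op}$ is replaced by the least squares trace, which is at most $\sigma^2m$ for constant $\sigma$. Both bias and variance have asymptotic constant one.
- Neither a mixing rate nor a bound on $\pi$ is assumed, and two moments suffice.
- The term $\Delta$ becomes $o(\Delta)$, and $O(\Delta^2)$ for smooth $b$.

For the Ornstein–Uhlenbeck process and the Hermite basis, (2) is at least $cT^{-0.62}$, while our bound is $O(\log T/T+\Delta^2)$. For drifts of finite smoothness, a logarithmic rate becomes a polynomial one. Depending on the tails of $\pi$, our residual term may exceed $\log^2T/T$. We prove that this is unavoidable for arbitrary spaces, and that one additional test yields an estimator which also satisfies (2).

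The method uses a short initial part of the sample as a design, and assigns later increments to this design until a quota is reached in each cell of a fine grid. Stopping the collection of data locally is an idea from the sequential procedures of Galtchouk and Pergamenshchikov (2011, 2015); a related device appears in Dalalyan and Reiss (2006). Selection by hold-out, with constant one for the non-squared norm, is also classical (see Nemirovski, 2000). The new point is that, on a suitable grid, a single weighted Hellinger distance controls both the unfilled quotas and the change of norm. This distance does not depend on the projection space.

The assumptions and the residual terms are described in Section 2. Section 3 contains the estimator and the results, Section 4 some examples, and Section 5 concluding remarks. The proofs are gathered in Section 6.

## 2. ASSUMPTIONS ON THE DIFFUSION MODEL

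Let $\omega(x)=\sqrt{1+x^2}$ and $\mathcal F_t=\sigma(X_0,W_s,s\le t)$. The following conditions hold throughout.

- **(A1)** $b,\sigma\in C^1(\mathbb R)$, $\sigma>0$, and, for some $K\geq 1$, $|b'|+|\sigma'|\le K$ and $|b|+\sigma\le K\omega$.
- **(A2)** The scale density $s(x)=\exp(-2\int_0^xb/\sigma^2)$ is integrable neither at $-\infty$ nor at $+\infty$, and $1/(\sigma^2s)$ is integrable.
- **(A3)** $X_0$ is independent of $W$, has density $\pi\propto1/(\sigma^2s)$, and satisfies $\mathbb EX_0^2<\infty$.

The next condition is used only in complements to the main theorem.

- **(A4)** The $\beta$-mixing coefficients satisfy $\beta_X(t)=O(e^{-\theta t})$ for some $\theta>0$.

Let $\hat\pi_t$ be the occupation density given by the local time, so that $t^{-1}\int_0^tg(X_s)ds=\int g\hat\pi_t$. Set

$$v_t(x)=\mathbb E\Big(\frac{\hat\pi_t(x)}{\pi(x)}-1\Big)^2,\qquad M(t)=\mathbb E\Big[\sup_{s\le t}\omega^2(X_s)\wedge\sup_A\omega^2\Big].$$

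Let $(P_t)$ be the transition semigroup and $b_\Delta=\Delta^{-1}\int_0^\Delta P_sb\,ds$. Our residual terms are

$$\rho(t)=\int_A\omega^2\,(1\wedge v_t)\,\pi+\frac{M(t)}t,\qquad \delta^2=\|b-b_\Delta\|_\pi^2+\Delta^2\|\omega\|_\pi^2. \tag{3}$$

The first measures how well a path of length $t$ explores $A$. The second is the cost of discrete sampling.

To evaluate them, let $F$ be the distribution function of $\pi$, and set $G=F\wedge(1-F)$, $\ell=2/(\sigma^2\pi)$ and

$$H(x)=\int(\mathbf 1_{y\ge x}-F(y))^2\ell(y)dy\in(0,\infty].$$

This is the mean hitting time of $x$ in the stationary regime. It also governs the asymptotic variance of $\hat\pi_t(x)$ (see Kutoyants, 2004).

**Proposition 2.1.**

1. *We have $\rho(t)\to0$ as $t\to\infty$, and $\delta^2=o(\Delta)$ as $\Delta\to0$. If $b\in C^2$ and $bb'+\sigma^2b''/2\in\mathbb L^2(\pi)$, then $\delta^2=O(\Delta^2)$.*
2. *For $r,t\ge1$, we have $v_t\le2H/t$ and $M(t)\le C(r^2+t\int_{|x|>r}\omega^2\pi)$, where $C$ depends only on $K$. In particular, $\rho(t)=O(1/t)$ if $A$ is bounded and $H$ is finite.*
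3. *Under (A4), $H\le4/(\theta G)$. If moreover $\mathbb P(|X_0|>r)=O(r^{-p})$ with $p>2$, then $\rho(t)=O(t^{-1+2/p})$. If $\mathbb P(|X_0|>r)=O(e^{-cr^a})$ with $a,c>0$, then $\rho(t)=O(t^{-1}\log^{1+2/a}t)$.*

## 3. DRIFT ESTIMATION

### 3.1. A regression model on a pilot design

Fix an integer $q\ge1$. After discarding at most $q+1$ observations, we have $n=(q+2)\nu$ with $\nu$ an integer. We set $\tau=\nu\Delta$ and assume $\Delta\le1\le\tau$.

Split $\{0,\dots,n-1\}$ into consecutive blocks $B_0,B_1,B_2$ of sizes $q_j\nu$, where $q_0=q_2=1$ and $q_1=q$. The $X_{i\Delta}$, $i\in B_0$, are called the pilot points. We write $\sigma_A=\sigma\mathbf 1_A$ and

$$Y_i=\frac{X_{(i+1)\Delta}-X_{i\Delta}}\Delta,\qquad\langle f,g\rangle_0=\frac1\nu\sum_{i\in B_0}(fg)(X_{i\Delta}),\qquad\|f\|_n^2=\frac1n\sum_{i=0}^{n-1}f^2(X_{i\Delta}).$$

For $k\in\mathbb Z$, let

$$a_k=\sinh(k\Delta),\qquad I_k=[a_k,a_{k+1}),\qquad J_k=A\cap I_k,\qquad w_k=\sup_{I_k}\omega.$$

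Let $n_k^j$ be the number of $i\in B_j$ with $X_{i\Delta}\in J_k$, and put $n_k=n_k^0$. The cell $J_k$ is called occupied if $n_k>0$.

For $j=1,2$, let $B_{j,k}$ consist of the *first* $n_k^j\wedge(q_jn_k)$ indices $i\in B_j$ with $X_{i\Delta}\in J_k$. Define the responses

$$Z^j=\sum_{k:\,n_k>0}\Big(\frac1{q_jn_k}\sum_{i\in B_{j,k}}Y_i\Big)\mathbf 1_{J_k}. \tag{4}$$

They follow a fixed design regression model up to a small error. Let $t_1=\tau$ and $t_2=(q+1)\tau$ be the starting times of $B_1$ and $B_2$.

**Proposition 3.1.** *For $j=1,2$, we have $Z^j=b_A+\xi^j+e^j$, where*

$$\mathbb E\|e^j\|_0^2\le C(\rho(\tau)+\delta^2) \tag{5}$$

*and $C$ depends only on $K$. For every $\mathcal F_{t_j}$-measurable random function $f$, with $\varsigma^2=\|\sigma_Af\|_0^2/(q_j\tau)$,*

$$\mathbb E\big[\langle\xi^j,f\rangle_0^2\mid\mathcal F_{t_j}\big]\le\varsigma^2,\qquad\mathbb E\big[e^{\langle\xi^j,f\rangle_0}\mid\mathcal F_{t_j}\big]\le e^{\varsigma^2/2}. \tag{6}$$

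### 3.2. Definition of the projection estimators

Let $S_1,\dots,S_N$ be any finite dimensional spaces of Borel functions vanishing outside $A$, and let $D_m=\dim S_m$. Take

$$\hat b_m\in\arg\min_{f\in S_m}\|Z^1-f\|_0.$$

Only the values of $\hat b_m$ at the pilot points are used, and these are unique.

Fix $\Lambda\ge1$. For a function $f$, define the step function $\mathcal Qf$ as follows. On an occupied cell $J_k$, it is the average of $f$ over the pilot points of $J_k$, clipped to $[-\Lambda w_k,\Lambda w_k]$. Elsewhere it is zero. The estimator associated with $S_m$ is

$$\tilde b_m=\mathcal Q\hat b_m.$$

### 3.3. Risk bound for a fixed space

For a basis $(\varphi_l)$ of $S_m$, let $\widehat\Psi_m=(\langle\varphi_l,\varphi_{l'}\rangle_0)$ and $\widehat\Psi_{m,\sigma^2}=(\langle\sigma\varphi_l,\sigma\varphi_{l'}\rangle_0)$. With $+$ denoting the pseudo-inverse, set

$$\widehat V_m={\rm Tr}(\widehat\Psi_m^+\widehat\Psi_{m,\sigma^2}),\qquad\overline V_m=\mathbb E\widehat V_m.$$

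Thus $\widehat V_m$ is the variance factor of least squares on the pilot design, with noise variance proportional to $\sigma^2$. Our benchmark is

$$\mathcal O_m=\inf_{f\in S_m}\|b_A-f\|_\pi^2+\Big(1+\frac2q\Big)\frac{\overline V_m}T.$$

Below, $\|\cdot\|_*$ stands for either $\|\cdot\|_\pi$ or $\|\cdot\|_n$.

**Proposition 3.2.** *If $\Lambda\ge K$, then for every $m$,*

$$\mathbb E^{1/2}\|\tilde b_m-b_A\|_*^2\le\mathcal O_m^{1/2}+C(\Lambda^2\rho(\tau)+\delta^2)^{1/2},$$

*where $C$ depends only on $K$.*

Consider now the setting of (2), where the basis is orthonormal in $\mathbb L^2(dx)$ and $L(m)=\sup\sum_l\varphi_l^2$ is finite. Let $\Psi_m$ and $\Psi_{m,\sigma^2}$ be the expectations of the two matrices above, and $V_m={\rm Tr}(\Psi_m^{-1}\Psi_{m,\sigma^2})$. The variance term in (2) comes from the upper bound $V_m\le\|\sigma\|_\pi^2L(m)\|\Psi_m^{-1}\|_{\rm op}$. The next result shows that $\overline V_m$ avoids this loss.

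**Proposition 3.3.**

1. *If $S_m$ is a direct sum of spaces of dimensions $d_l$ supported by disjoint sets $A_l$, then $\overline V_m\le\sum_ld_l\sup_{A_l}\sigma^2$. In particular, $\overline V_m\le D_m\sup_A\sigma^2$.*
2. *Assume (A4) and $\mathbb EX_0^4<\infty$. There are constants $C,\tau_0$, depending only on $b,\sigma$, such that, if $\tau\ge\tau_0$ and $L(m)(\|\Psi_m^{-1}\|_{\rm op}\vee1)\le\tau/\log^3\tau$, then*
$$\overline V_m\le(1+2\log^{-1/3}\tau)V_m+C/\tau.$$

### 3.4. Model selection

We select

$$\hat m\in\arg\min_{m\le N}\|Z^2-\hat b_m\|_0,\qquad\tilde b=\tilde b_{\hat m}.$$

No penalty has to be calibrated. Let $\Sigma=\mathbb E\max_{i\in B_0}\sigma_A^2(X_{i\Delta})$, and note that $\Sigma/\tau\le K^2\rho(\tau)$.

**Theorem 3.1.** *Assume (A1)–(A3) and $\Lambda\ge K$. For any finite dimensional spaces $S_1,\dots,S_N$ as above,*

$$\mathbb E^{1/2}\|\tilde b-b_A\|_*^2\le\min_{m\le N}\mathcal O_m^{1/2}+C\mathcal R^{1/2},\qquad\mathcal R=\Lambda^2\rho(\tau)+\delta^2+\frac{\Sigma\log(2N)}\tau, \tag{7}$$

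*where $C$ depends only on $K$. Consequently, for all $\epsilon\in(0,1]$,*

$$\mathbb E\|\tilde b-b_A\|_*^2\le(1+\epsilon)\min_{m\le N}\Big\{\inf_{f\in S_m}\|b_A-f\|_\pi^2+\Big(1+\frac2q\Big)\frac{\overline V_m}T\Big\}+\frac{2C^2}\epsilon\mathcal R.$$

**Remark 3.1.** The choice $q=\Lambda=\lceil\log T\rceil$ uses no knowledge of the model, and satisfies $\Lambda\ge K$ for large $T$. If $N\le T$ and $\rho(t)=O(t^{-a})$ with $0<a\le1$, then $\mathcal R=O(T^{-a}\log^3T+\delta^2)$. Whenever this is negligible with respect to $\min_m\mathcal O_m$, the risk is at most $(1+o(1))\min_m\mathcal O_m$.

**Remark 3.2.** An infinite nested sequence of spaces yields at most $\nu+1$ distinct fits on the pilot design. The same proof then gives (7) with an infimum over all $m\ge1$, and with $N$ replaced by $\nu+1$ in $\mathcal R$.

### 3.5. On the residual term

We first show that the order of $\rho$ cannot be improved for hyperbolic diffusions. Let $A=\mathbb R$, $\sigma=\omega$ and $p>4$. Let $\psi\ge0$ be a nonzero smooth function supported by $[1,2]$. For $r=aT^{1/p}$, put

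$$b^0(x)=-\frac{p-1}2x,\qquad b^1(x)=b^0(x)-r\psi(x/r).$$

Denote the corresponding invariant densities by $\pi_j$ and the expectations by $\mathbb E_j$.

**Proposition 3.4.** *Fix $q$, take $a$ large enough, and let $S_1={\rm span}(b^0)$, $S_2={\rm span}(b^1)$. Both models satisfy (A1)–(A3) with $K$ independent of $T$. In both, $\min_m\mathcal O_m\le C/T$ and $\rho(\tau)\le CT^{-1+2/p}$. Yet every estimator $f$ based on $(X_s)_{s\le T}$ satisfies*

$$\max_{j=0,1}\mathbb E_j\|f-b^j\|_{\pi_j}^2\ge cT^{-1+2/p}.$$

*The constants $c,C>0$ depend neither on $T$ nor on $\Delta$.*

For particular spaces, (2) could still be smaller than $\mathcal R$. Under (A4), the two guarantees can be combined using $2\nu=2n/(q+2)$ further observations.

Let $f_0$ be any estimator vanishing outside $A$ and computed from $(X_{i\Delta})_{i\le n}$. Clip it to $[-\Lambda\omega,\Lambda\omega]$, which does not increase its error when $\Lambda\ge K$. Set

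$$R=1\vee\max_{k:\,n_k>0}w_k,\qquad A_R=\{x\in A:\omega(x)\le R\},\qquad f_1=\tilde b\mathbf 1_{A_R}+f_0\mathbf 1_{A\setminus A_R},$$

$$\gamma(f)=\frac1\nu\sum_{i=n+\nu}^{n+2\nu-1}(Y_i-f(X_{i\Delta}))^2,\qquad\kappa=\frac{\Lambda^2R^2\log^2\tau}\tau.$$

Let $\check b=f_1$ if $\gamma(f_1)+\kappa\le\gamma(f_0)$, and $\check b=f_0$ otherwise.

**Proposition 3.5.** *Assume (A4) and $\Lambda\ge K$. There are constants $C,\tau_0$, depending only on $b,\sigma$, such that for $\tau\ge\tau_0$,*

$$\mathbb E\|\check b-b_A\|_\pi^2\le4\,\mathbb E\|f_0-b_A\|_\pi^2+C(\Delta+\Lambda^2/\tau), \tag{8}$$

$$\mathbb E^{1/2}\|\check b-b_A\|_\pi^2\le\min_{m\le N}\mathcal O_m^{1/2}+C\big(\mathcal R+\Lambda^2\rho(\tau)\log^2\tau\big)^{1/2}. \tag{9}$$

Take $q,\Lambda$ fixed and let $f_0$ be the estimator of Comte and Genon-Catalot (2018). Under their assumptions, the $\mathbb L^2(\pi)$-risk of $\check b$ then satisfies both (2) and (9).

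## 4. EXAMPLES

Here $A=\mathbb R$, $N=\lfloor T\rfloor$, and $q$ and $\Lambda\ge K$ are fixed.

**Example 1. Hermite basis and Gaussian tails.** Let $\sigma=1$ and $b(x)=-x+g(x)$, where $g$ is compactly supported and of class $C^s$, for an integer $s\ge2$. Then $\pi\asymp e^{-x^2}$ and $H\le Ce^{x^2}/\omega$. Proposition 2.1, with the integrals split at $r^2=2\log t$, gives $\rho(t)=O(\log t/t)$. Hence $\mathcal R=O(\log T/T+\Delta^2)$.

Take $S_m=\{Pe^{-x^2/2}:\deg P<m\}$, so that $\overline V_m\le m$. We have

$$\|b-Pe^{-x^2/2}\|_\pi^2\asymp\int(be^{-x^2/2}-Pe^{-x^2})^2dx.$$

The squared bias is therefore of exact order $\sum_{j\ge m}c_j^2$, where the $c_j$ are the Hermite coefficients of $h(y)=b(y/\sqrt2)e^{-y^2/4}$. Also, testing $\Psi_m$ on $x^{m-1}e^{-x^2/2}$ gives $\|\Psi_m^{-1}\|_{\rm op}\ge c2^m$.

*Case $g=0$.* The Hermite polynomials have generating function $e^{2yz-z^2}$, and $\int h(y)e^{-y^2/2}e^{2yz-z^2}dy\propto ze^{z^2/3}$. Thus $c_{2k}=0$ and $c_{2k+1}^2\propto(2k+1)\binom{2k}k36^{-k}$, and the squared bias has order $\sqrt m\,3^{-m}$. The expression (2) is at least

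$$c\min_m(3^{-m}+2^m/T)\ge cT^{-\log3/\log6},$$

whereas Theorem 3.1 gives $O(\log T/T+\Delta^2)$.

*Case $g\notin C^\infty$.* Since $h$ is not a Schwartz function, there is $k$ such that $\sum_{j\ge m}c_j^2\ge m^{-k}$ for infinitely many $m$. Along a sequence $T\to\infty$, every space with $\|\Psi_m^{-1}\|_{\rm op}\le T$ then has squared bias at least $c(\log T)^{-k}$. The same lower bound applies to (2). On the other hand, $(y+d/dy)^sh\in\mathbb L^2(dy)$, so $\sum_jj^sc_j^2<\infty$. Theorem 3.1 gives $O(T^{-s/(s+1)}+\Delta^2)$.

**Example 2. Piecewise polynomials and unbounded volatility.** Assume (A4) and that $\pi$ has all moments. Let $b\in C^s$, $2\le s\le d+1$, have derivatives of polynomial growth. For each integer $j$ with $\omega^4(j)\le m$, cut $[j,j+1)$ into $\lceil m/\omega^4(j)\rceil$ equal pieces. Let $S_m$ consist of the functions that are polynomials of degree at most $d$ on each piece and vanish elsewhere.

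Proposition 3.3 gives $\overline V_m\le Cm\sum_j\omega^{-2}(j)=O(m)$. Taylor's formula provides $f\in S_m$ with $|b-f|\le Cm^{-s}\omega^{a}$ on the pieces, for some $a\ge 4s+1$. The same bound holds elsewhere, because there $\omega^4\ge cm$. The risk is therefore $O(T^{-2s/(2s+1)}+\Delta^2)$. This is the usual minimax rate for a compact interval (Hoffmann, 1999), obtained here adaptively on the whole line with no logarithmic loss.

**Example 3. Slow mixing.** Let $\sigma=1$ and $b(x)=-\alpha x/(1+x^2)$ with $\alpha>3/2$. Then $\pi\propto\omega^{-2\alpha}$, $G\asymp\omega^{1-2\alpha}$ and $H\asymp\omega^{2\alpha+1}$. As $HG$ is unbounded, (A4) fails and (2) is not available. Theorem 3.1 applies with $\rho(t)=O(t^{-1+4/(2\alpha+1)})$.

## 5. CONCLUDING REMARKS

The conditioning of the Gram matrix is not an intrinsic limitation in scalar drift estimation. The quotas bound the quadratic variation of the noise in every direction. Averaging and clipping then permit a change of norm which does not involve the projection space. The remaining cost comes from the part of the state space that the path explores poorly.

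Our estimator is a step function, and the results make no claim about ordinary least squares on unstable spaces. We have not shown that $\delta^2$ is the smallest possible discretization term. Finally, the proofs use local time and reversibility, so higher dimensions would need another argument.

## 6. PROOFS

In Sections 6.1, 6.3, 6.4 and 6.6, $C$ depends only on $K$. Elsewhere it has the dependence allowed by the statement being proved.

### 6.1. Preliminary properties

Under (A1), the standard moment estimates give, for $s\le1$ and $p\in\{2,4\}$,

$$\mathbb E_x(X_s-x)^2\le Cs\,\omega^2(x),\qquad\mathbb E_x\sup_{u\le1}\omega^p(X_u)\le C\omega^p(x). \tag{10}$$

The process is ergodic and reversible. Its semigroup is self-adjoint on $\mathbb L^2(\pi)$, with Dirichlet form $\mathcal E(f)=\int(f')^2/\ell$. For $g\in\mathbb L^2(\pi)$, there is thus a finite measure $\mu_g$ on $[0,\infty)$ such that

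$$c_g(s):={\rm Cov}(g(X_0),g(X_s))=\int e^{-\lambda s}\mu_g(d\lambda).$$

In particular, $c_g$ is nonnegative and nonincreasing.

Since $\omega(\sinh y)=\cosh y$ and $\log\cosh$ is 1-Lipschitz,

$$|I_k|\le\Delta w_k,\qquad w_k\le e\,\omega(x)\quad(x\in I_k). \tag{11}$$

Hence, for $r\ge1$,

$$\sum_{k:\,w_k\le r}w_k^2\le\frac{e^2}\Delta\int_{\cosh y\le r}\cosh^2y\,dy=\frac{e^2}\Delta\int_{\omega\le r}\omega\le\frac{2e^2r^2}\Delta. \tag{12}$$

By (11), the variable $R$ of Section 3.5 satisfies $\mathbb ER^2\le e^2M(\tau)$. The step function $\bar b=\sum_kb(a_k)\mathbf 1_{J_k}$ satisfies

$$|b_A-\bar b|\le eK\Delta\,\omega,\qquad|b(a_k)|\le Kw_k. \tag{13}$$

Set $p_k^j=n_k^j/(q_j\nu)$ and

$$\mathcal D_j=\sum_kw_k^2\Big(\sqrt{p_k^j}-\sqrt{\pi(J_k)}\Big)^2.$$

Define $\mathcal D$ in the same way from the cell frequencies of $B_0\cup B_1\cup B_2$.

**Lemma 6.1.** *The expectations of $\mathcal D_0,\mathcal D_1,\mathcal D_2$ and $\mathcal D$ are at most $C\rho(\tau)$.*

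*Proof.* Each of these variables is a convex function of frequencies that are averages over blocks of length $\nu$. By stationarity, it suffices to treat $\mathcal D_0$.

For a Borel set $J$, let $\hat p(J)$ be its frequency among the pilot points, and let $c=c_{\mathbf 1_J}$. Since $(1-s/\tau)c(s)$ is nonincreasing on $[0,\tau]$,

$${\rm Var}\,\hat p(J)=\frac{c(0)}\nu+\frac2\nu\sum_{i=1}^\nu\Big(1-\frac i\nu\Big)c(i\Delta)\le\frac{\pi(J)}\nu+\frac2\tau\int_0^\tau\Big(1-\frac s\tau\Big)c(s)ds.$$

The last term equals $\mathbb E(\int_J(\hat\pi_\tau-\pi))^2$. By the Cauchy–Schwarz inequality,

$${\rm Var}\,\hat p(J)\le\pi(J)\Big(\frac1\nu+\int_Jv_\tau\pi\Big). \tag{14}$$

Write $h(J)=\mathbb E(\sqrt{\hat p(J)}-\sqrt{\pi(J)})^2$. Then $h(J)\le2\pi(J)$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ and (14), we also get $h(J)\le1/\nu+\int_Jv_\tau\pi$. The triangle inequality in $\mathbb R^2$ shows that $h$ is subadditive on disjoint sets.

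Let $A'=\{x\in A:v_\tau(x)\le1/2\}$. The occupation density vanishes at unvisited points, so each $x\in A'$ is visited by time $\tau$ with probability at least $1/2$. It follows that $\omega^2(x)\le2M(\tau)$. Every cell meeting $A'$ thus has $w_k\le r:=e\sqrt{2M(\tau)}$. Splitting each cell along $A'$, we obtain

$$\mathbb E\mathcal D_0\le\frac1\nu\sum_{k:\,w_k\le r}w_k^2+e^2\int_{A'}\omega^2v_\tau\pi+2e^2\int_{A\setminus A'}\omega^2\pi.$$

By (12), the right-hand side is at most $C\rho(\tau)$. $\square$

**Lemma 6.2.** *If $\Lambda\ge K$, every random function $f$ satisfies*

$$\mathbb E^{1/2}\|\mathcal Qf-b_A\|_*^2\le\mathbb E^{1/2}\|f-b_A\|_0^2+C(\Lambda^2\rho(\tau)+\delta^2)^{1/2}.$$

*Proof.* Averaging over cells and clipping are contractions for $\|\cdot\|_0$. Both leave $\bar b$ unchanged at the pilot points. So $g=\mathcal Qf-\bar b$ satisfies $\|g\|_0\le\|f-\bar b\|_0$.

The function $g$ vanishes outside $A$ and takes a constant value $g_k$ on $J_k$, with $|g_k|\le2\Lambda w_k$. The triangle inequality in $\ell^2(\mathbb Z)$ gives

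$$\|g\|_\pi\le\|g\|_0+2\Lambda\sqrt{\mathcal D_0},\qquad\|g\|_n\le\|g\|_\pi+2\Lambda\sqrt{\mathcal D}.$$

By (13) and stationarity, $b_A-\bar b$ has mean square at most $C\delta^2$ in each of the three norms. Lemma 6.1 and Minkowski's inequality conclude the proof. $\square$

### 6.2. Proof of Proposition 2.1

*Point (2).* We may suppose $H(x)<\infty$. Let $J=[x,x+h]$, $g=\mathbf 1_J/\pi(J)-1$ and $\Gamma(y)=\int_{-\infty}^yg\pi$. For $\alpha>0$, the function $f=\int_0^\infty e^{-\alpha s}P_sg\,ds$ is bounded, and $\langle g,f\rangle_\pi=\alpha\|f\|_\pi^2+\mathcal E(f)$. Since $\Gamma(\pm\infty)=0$,

$$\mathcal E(f)\le\langle g,f\rangle_\pi=-\int\Gamma f'\le\Big(\mathcal E(f)\int\Gamma^2\ell\Big)^{1/2}.$$

Hence $\langle g,f\rangle_\pi\le\int\Gamma^2\ell$. Letting $\alpha\to0$, we obtain

$$\mathbb E\Big(\frac1t\int_0^tg(X_s)ds\Big)^2\le\frac2t\int_0^\infty c_g\le\frac2t\int\Gamma^2\ell.$$

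As $h\to0$, $\int\Gamma^2\ell\to H(x)$. Right-continuity of the local time and Fatou's lemma give $v_t(x)\le2H(x)/t$. If $H$ is finite at one point, it is locally bounded, which gives the assertion for bounded $A$.

Next, put $m_r=\int_{|x|>r}\omega^2\pi$ and $E=\mathbb E\sup_{s\le t}(|X_s|-r)_+^2$, which is finite by (10). Itô's formula for $(|x|-r)_+^2$ and the Burkholder–Davis–Gundy inequality give

$$E\le m_r+Ctm_r+C\sqrt{E\,tm_r}.$$

Thus $E\le Ctm_r$, and the bound on $M(t)$ follows.

*Point (1).* Letting $t$ and then $r$ tend to infinity in (2) shows that $M(t)/t\to0$. By Tanaka's formula, the unit increments of the local time at $x$ are square integrable. They form a stationary ergodic sequence, and $\mathbb E\hat\pi_1(x)=\pi(x)$ for almost every $x$. The mean ergodic theorem gives $v_t\to0$ almost everywhere. By dominated convergence, $\rho(t)\to0$.

By (10),

$$\int(1-e^{-\lambda s})\mu_b(d\lambda)=\tfrac12\mathbb E(b(X_s)-b(X_0))^2\le Cs\|\omega\|_\pi^2,$$

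so $\int\lambda\,\mu_b(d\lambda)\le C\|\omega\|_\pi^2$. Moreover,

$$\|b-b_\Delta\|_\pi^2=\int\Big(1-\frac{1-e^{-\lambda\Delta}}{\lambda\Delta}\Big)^2\mu_b(d\lambda)\le\int(1\wedge\lambda\Delta)^2\mu_b(d\lambda).$$

This is at most $C\|\omega\|_\pi^2\Delta$, and it is $o(\Delta)$ by dominated convergence. In the smooth case, Itô's formula gives $\|P_sb-b\|_\pi\le s\|bb'+\sigma^2b''/2\|_\pi$, whence $\delta^2=O(\Delta^2)$.

*Point (3).* Under (A4), $c_g(s)=O(e^{-\theta s})$ for bounded $g$, so $\mu_g$ is carried by $[\theta,\infty)$. This gives the Poincaré inequality $\theta\,{\rm Var}_\pi f\le\mathcal E(f)$.

We use the test function of Muckenhoupt (1972). Let $x_0$ be the median of $\pi$ and $Q(x)=\int_{x_0}^x\ell$. For $x>x_0$, the function $f(y)=Q((y\vee x_0)\wedge x)$ has $\mathcal E(f)=Q(x)$ and ${\rm Var}_\pi f\ge G(x)Q^2(x)/2$. Together with the symmetric argument for $x<x_0$, this gives $G|Q|\le2/\theta$. By Fubini's theorem,

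$$H(x)\le\int G^2\ell+|Q(x)|=2\int G|Q|\pi+|Q(x)|\le\frac4\theta+\frac2{\theta G(x)}\le\frac4{\theta G(x)}.$$

The integral in (3) is therefore at most

$$\int_0^1\omega^2(F^{-1}(u))\Big(1\wedge\frac8{\theta t\,(u\wedge(1-u))}\Big)du.$$

For $u\le1/2$, both $\omega(F^{-1}(u))$ and $\omega(F^{-1}(1-u))$ are bounded by $Cu^{-1/p}$ in the first case and by $C\log^{1/a}(1/u)$ in the second. Integration gives the stated orders. For $M(t)$, apply (2) with $r=t^{1/p}$ in the first case and with $r$ a large multiple of $\log^{1/a}t$ in the second. $\square$

### 6.3. Proof of Proposition 3.1

Fix $j\in\{1,2\}$. Let $\sigma_k=\inf_{I_k}\sigma$ and $U_i=W_{(i+1)\Delta}-W_{i\Delta}$. On $\{X_{i\Delta}\in J_k\}$, define $\zeta_i$ by

$$Y_i=b_\Delta(X_{i\Delta})+\sigma_kU_i/\Delta+\zeta_i. \tag{15}$$

Since $\mathbb E[Y_i\mid\mathcal F_{i\Delta}]=b_\Delta(X_{i\Delta})$, the variable $\zeta_i$ is obtained by conditionally centering

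$$\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}(b(X_s)-b(X_{i\Delta}))ds+\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}(\sigma(X_s)-\sigma_k)dW_s.$$

By (10) and (11),

$$\mathbb E[\zeta_i\mid\mathcal F_{i\Delta}]=0,\qquad\mathbb E[\zeta_i^2\mid\mathcal F_{i\Delta}]\le Cw_k^2. \tag{16}$$

On an occupied cell $J_k$, we have $Z^j=\bar b+\xi^j+e_1+e_2+e_3$, where

$$\xi^j=\frac{\sigma_k}{q_jn_k\Delta}\sum_{i\in B_{j,k}}U_i,\qquad e_1=-b(a_k)\Big(1-\frac{p_k^j}{p_k^0}\Big)_+,$$

$$e_2=\frac1{q_jn_k}\sum_{i\in B_{j,k}}(b_\Delta-\bar b)(X_{i\Delta}),\qquad e_3=\frac1{q_jn_k}\sum_{i\in B_{j,k}}\zeta_i.$$

These four functions are set to zero elsewhere, and $e^j=Z^j-b_A-\xi^j$. At the pilot points, $e^j=\bar b-b_A+e_1+e_2+e_3$. The construction ensures that, for $i\in B_j$,

$$\{i\in B_{j,k}\}\in\mathcal F_{i\Delta},\qquad\#B_{j,k}\le q_jn_k. \tag{17}$$

*The noise.* Let $f_k$ be the average of $f$ over the pilot points of $J_k$. Then

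$$\langle\xi^j,f\rangle_0=\frac1{q_j\tau}\sum_{k:\,n_k>0}\sigma_kf_k\sum_{i\in B_{j,k}}U_i.$$

By (17), this is the Brownian integral of a predictable process over times after $t_j$. The sets $B_{j,k}$ are disjoint, so its quadratic variation is at most

$$\frac1{(q_j\tau)^2}\sum_k\sigma_k^2f_k^2\,q_jn_k\Delta=\frac1{q_j\tau}\sum_kp_k^0\sigma_k^2f_k^2\le\varsigma^2.$$

The last step uses Jensen's inequality in each cell. Since $\varsigma^2$ is $\mathcal F_{t_j}$-measurable, the Itô isometry and the exponential supermartingale give (6).

*The unfilled quotas.* For $0\le y\le x$ with $x>0$, we have $(x-y)^2/x\le4(\sqrt x-\sqrt y)^2$. Therefore

$$\|e_1\|_0^2\le4K^2\sum_kw_k^2\Big(\sqrt{p_k^0}-\sqrt{p_k^j}\Big)^2\le8K^2(\mathcal D_0+\mathcal D_j).$$

By Lemma 6.1, $\mathbb E\|e_1\|_0^2\le C\rho(\tau)$.

*The discretization bias.* By (17) and the Cauchy–Schwarz inequality,

$$\|e_2\|_0^2\le\frac1{q_j\nu}\sum_{i\in B_j}\big[(b_\Delta-\bar b)^2\mathbf 1_A\big](X_{i\Delta}).$$

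By (13), both $\mathbb E\|e_2\|_0^2$ and $\mathbb E\|\bar b-b_A\|_0^2$ are at most $C\delta^2$.

*The martingale remainder.* By (16), (17) and (12),

$$\mathbb E\big[\|e_3\|_0^2\mid\mathcal F_\tau\big]\le\sum_{k:\,n_k>0}\frac{n_k}\nu\,\frac{Cw_k^2}{q_jn_k}\le\frac C\nu\sum_{k:\,w_k\le R}w_k^2\le\frac{CR^2}\tau.$$

Thus $\mathbb E\|e_3\|_0^2\le CM(\tau)/\tau$. Adding these bounds proves (5). $\square$

### 6.4. Proof of Proposition 3.2

Identify functions with their values at the pilot points, and let $\Pi_m$ be the orthogonal projection onto $S_m$ for $\langle\cdot,\cdot\rangle_0$. Let $(f_l)$ be an $\mathcal F_\tau$-measurable orthonormal basis of its range. Diagonalizing $\widehat\Psi_m$ shows that

$$\widehat V_m=\sum_l\|\sigma_Af_l\|_0^2. \tag{18}$$

By (6), $\mathbb E\|\Pi_m\xi^1\|_0^2\le\overline V_m/(q\tau)=(1+2/q)\overline V_m/T$. By stationarity, $\mathbb E\|\Pi_mb_A-b_A\|_0^2\le\|b_A-f\|_\pi^2$ for every $f\in S_m$. In the decomposition

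$$\hat b_m-b_A=(\Pi_mb_A-b_A)+\Pi_m\xi^1+\Pi_me^1,$$

the first two terms are orthogonal. With (5), this gives

$$\mathbb E^{1/2}\|\hat b_m-b_A\|_0^2\le\mathcal O_m^{1/2}+C(\rho(\tau)+\delta^2)^{1/2}. \tag{19}$$

It remains to apply Lemma 6.2. $\square$

### 6.5. Proof of Proposition 3.3

For (1), choose the basis in (18) separately in each summand.

For (2), let $u=\log^{-1/3}\tau$, which is at most $1/2$ for large $\tau$, and let $\Omega=\{\widehat\Psi_m\succeq(1-u)\Psi_m\}$. We have $D_m={\rm Tr}(\Psi_m^{-1}\Psi_m)\le L(m)\|\Psi_m^{-1}\|_{\rm op}\le\tau$. Theorem 6.1 below then gives $\mathbb P(\Omega^c)\le C\tau^{-5}$.

On $\Omega$, $\widehat V_m\le(1+2u){\rm Tr}(\Psi_m^{-1}\widehat\Psi_{m,\sigma^2})$, and this trace has mean $V_m$. On $\Omega^c$, (18) gives $\widehat V_m\le K^2\tau\sup_{s\le\tau}\omega^2(X_s)$. By (10) and stationarity,

$$\mathbb E\sup_{s\le\tau}\omega^4(X_s)\le C\tau. \tag{20}$$

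Hence $\mathbb E[\widehat V_m\mathbf 1_{\Omega^c}]\le C\tau\cdot\tau^{1/2}\cdot\tau^{-5/2}=C/\tau$. $\square$

### 6.6. Proof of Theorem 3.1

Fix $m$. Let $g_l=(\hat b_l-\hat b_m)/\|\hat b_l-\hat b_m\|_0$, with $g_l=0$ when the denominator vanishes, and set

$$\Xi=\max_{l\le N}|\langle\xi^2,g_l\rangle_0|.$$

The $g_l$ are $\mathcal F_{t_2}$-measurable. By (6), conditionally on $\mathcal F_{t_2}$, each $\langle\xi^2,g_l\rangle_0$ is sub-Gaussian with variance factor $\max_{i\in B_0}\sigma_A^2(X_{i\Delta})/\tau$. Integrating the union bound gives

$$\mathbb E\Xi^2\le C\,\Sigma\log(2N)/\tau. \tag{21}$$

Let $x=\|\hat b_{\hat m}-b_A\|_0$ and $y=\|\hat b_m-b_A\|_0$. The definition of $\hat m$ implies

$$x^2-y^2\le2\langle\xi^2+e^2,\hat b_{\hat m}-\hat b_m\rangle_0\le2(x+y)(\Xi+\|e^2\|_0).$$

Therefore $x\le y+2\Xi+2\|e^2\|_0$. By Minkowski's inequality, (5), (19) and (21),

$$\mathbb E^{1/2}\|\hat b_{\hat m}-b_A\|_0^2\le\mathcal O_m^{1/2}+C\mathcal R^{1/2}.$$

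Lemma 6.2, applied to $f=\hat b_{\hat m}$, gives (7). The second inequality follows from $(x+y)^2\le(1+\epsilon)x^2+2y^2/\epsilon$. $\square$

### 6.7. Proof of Proposition 3.4

Take $a\ge1$, so that $r\geq 1$. Assumption (A1) holds with $K$ depending only on $p$ and $\psi$. We have $\pi_0\propto\omega^{-p-1}$ and

$$\pi_1(x)=c_r\pi_0(x)\exp\Big(-2\int_{-\infty}^x\frac{r\psi(y/r)}{1+y^2}dy\Big).$$

The exponent lies in $[-2\|\psi\|_\infty,0]$. Hence $c_r\ge1$ and $\pi_1\asymp\pi_0$, uniformly in $r$. In both models, $\ell\asymp\omega^{p-1}$, $G\asymp\omega^{-p}$ and $H\le C\omega^p$. In particular, (A2) and (A3) hold. Proposition 2.1(2) yields $\rho(t)\le Ct^{-1+2/p}$, with $C$ independent of $r$.

*The oracle term.* Under $b^j$, the space ${\rm span}(b^j)$ has no bias, and its variance factor is $\widehat V=\|\omega b^j\|_0^2/\|b^j\|_0^2$. Note that $|b^j|\ge1$ on $J=[1,2]$. On the event $\{\hat p(J)\ge\pi_j(J)/2\}$, we thus have $\widehat V\le C\|\omega^2\|_0^2$, whose mean is bounded because $p>4$.

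The complementary event has probability at most $C/\tau$, by (14) and Chebyshev's inequality. On it, we use $\widehat V\le\sup_{s\le\tau}\omega^2(X_s)$, (20) and the Cauchy–Schwarz inequality. Altogether $\mathbb E_j\widehat V\le C$, so $\min_m\mathcal O_m\le C/T$.

*The lower bound.* Let $\Omega=\{\sup_{s\le T}X_s<r\}$. For $a$ large,

$$\mathbb P_0(\Omega^c)\le M(T)/r^2\le C/a^2\le1/2.$$

On $(-\infty,r]$, the coefficients of the two models agree and $\pi_1=c_r\pi_0$. The laws of the path therefore satisfy $\mathbb P_1=c_r\mathbb P_0\ge\mathbb P_0$ on $\Omega$. The sum of the two risks is at least

$$c\,\mathbb E_0\big[\mathbf 1_\Omega(\|f-b^0\|_{\pi_0}^2+\|f-b^1\|_{\pi_0}^2)\big]\ge\frac c4\|b^0-b^1\|_{\pi_0}^2\ge c'r^{2-p}.$$

This is the announced order. $\square$

### 6.8. Proof of Proposition 3.5

The squared losses of $f_0$ and $f_1$ are at most $C\Lambda^2\|\omega\|_\pi^2$. By the Markov property and (A4), we may thus replace the last block by a block from an independent stationary copy of (1). This changes the risk by at most $C\Lambda^2\beta_X(\tau)\le C\Lambda^2/\tau$. Events of probability $O(1/\tau)$ can be discarded at the same cost.

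We argue conditionally on $\mathcal F_T$, and write $\|\cdot\|_3$ for the empirical norm of the last block. For $j=0,1$, set

$$g_j=(f_j-b)\mathbf 1_{A_R},\qquad x_j=\|g_j\|_\pi,\qquad d=g_1-g_0,\qquad u=\Lambda R\sqrt{\log\tau/\tau}.$$

*Comparison of the norms.* We have $g_j^2\le4\Lambda^2R^2$. By Section 6.2, the sampled chain has spectral gap at least $1-e^{-\theta\Delta}\ge c\Delta$. Theorem 6.2 below gives

$$\mathbb P\big(|\|g_j\|_3^2-x_j^2|\ge y\big)\le2\exp\Big(-\frac{c\tau y^2}{\Lambda^2R^2(x_j^2+y)}\Big).$$

Take $y=C_1u\max(x_j,C_1u)$ with $C_1$ large. With probability at least $1-4/\tau$,

$$|\|g_j\|_3-x_j|\le C_1u\quad(j=0,1),\qquad\text{and so}\qquad\|d\|_3\le z:=x_0+x_1+2C_1u. \tag{22}$$

*Expansion of the contrast.* By (15),

$$\gamma(f_1)-\gamma(f_0)=\|g_1\|_3^2-\|g_0\|_3^2-2\langle d,b_\Delta-b\rangle_3-2\Theta_1-2\Theta_2,$$

where $\Theta_1$ and $\Theta_2$ are the averages over the last block of $d(X_{i\Delta})\sigma_kU_i/\Delta$ and $d(X_{i\Delta})\zeta_i$, with $k$ the index of the cell of $X_{i\Delta}$.

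On the event (22), the quadratic variation of $\Theta_1$ is at most $K^2R^2z^2/\tau$. By the exponential martingale inequality, (22) and $|\Theta_1|>\sqrt2zu$ occur together with probability at most $2/\tau$. By (16), the conditional second moment of $\Theta_2$ is at most $CR^2z^2/\nu$. Hence $\chi=\|b_\Delta-b\|_3+|\Theta_2|/z$ satisfies, unconditionally,

$$\mathbb E\chi^2\le C(\delta^2+\Delta M(\tau)/\tau)\le C\Delta. \tag{23}$$

With probability at least $1-6/\tau$, we therefore have, for a constant $C_2$,

$$|\gamma(f_1)-\gamma(f_0)-x_1^2+x_0^2|\le(x_0+x_1+\phi)\phi,\qquad\phi=C_2(u+\chi). \tag{24}$$

*Proof of (8).* If the test selects $f_1$, then (24) gives $x_1^2+\kappa\le2x_0^2+x_1^2/2+2\phi^2$. For large $\tau$, $\kappa=u^2\log\tau\ge4C_2^2u^2$, so $x_1^2\le4x_0^2+8C_2^2\chi^2$. Since $f_1=f_0$ outside $A_R$, (8) follows from (23).

*Proof of (9).* If the test selects $f_0$, then (24) gives $(x_0+x_1)(x_0-x_1-\phi)\le\kappa+\phi^2$. This forces $x_0\le x_1+2\phi+\sqrt\kappa$. The set $A\setminus A_R$ is covered by unoccupied cells, so $\|\omega\mathbf 1_{A\setminus A_R}\|_\pi^2\le\mathcal D_0$. For either outcome of the test,

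$$\|\check b-b_A\|_\pi\le\|\tilde b-b_A\|_\pi+2\phi+\sqrt\kappa+2\Lambda\sqrt{\mathcal D_0}.$$

Now use Theorem 3.1, Lemma 6.1, the first inequality of (23), and $\mathbb ER^2\le e^2M(\tau)$. The discarded terms are absorbed because $\rho(\tau)\ge1/\tau$. $\square$

### 6.9. Appendix

The following two results are used only for Propositions 3.3(2) and 3.5. The first is Proposition 6.1(i) of Comte and Genon-Catalot (2018), applied to the pilot block, together with the inequality $u+(1-u)\log(1-u)\ge u^2/2$.

**Theorem 6.1.** *Assume (A1)–(A4). Let the basis of $S_m$ be orthonormal in $\mathbb L^2(dx)$, with $L(m)<\infty$ and $\Psi_m$ invertible. There are $c,C>0$, depending only on the mixing constants, such that for $u\in(0,1)$ and $\tau$ large,*

$$\mathbb P\big(\|\Psi_m^{-1/2}\widehat\Psi_m\Psi_m^{-1/2}-{\rm Id}\|_{\rm op}>u\big)\le4D_m\exp\Big(-\frac{cu^2\tau}{L(m)(\|\Psi_m^{-1}\|_{\rm op}\vee1)\log\tau}\Big)+\frac C{\tau^5}.$$

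**Theorem 6.2** (Paulin, 2015, Theorem 3.3). *Let $(\eta_i)$ be a stationary reversible Markov chain on a Polish space, with invariant law $\pi$ and spectral gap $\lambda$. If $|h-\pi(h)|\le B$, then for $y>0$,*

$$\mathbb P\Big(\Big|\frac1\nu\sum_{i=1}^\nu h(\eta_i)-\pi(h)\Big|\ge y\Big)\le2\exp\Big(-\frac{\nu\lambda y^2}{4\,{\rm Var}_\pi h+10By}\Big).$$
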